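# A Short Proof of the Central Limit Theorems for Distortion Risk Measure Sensitivities

Claude

*Autonomous unpublished manuscript*

Glynn et al. (2021) proved central limit theorems for two simulation estimators of the gradient of a distortion risk measure. Both theorems assume a compact range of integration, smoothness conditions, and a functional limit theorem for the underlying sample means. The harder one permits discontinuous distortions, and its known proofs pass through a limit theorem for the empirical quantile process. We give a self-contained proof under the same hypotheses that avoids this step. The estimation error is the integral of a smooth function that vanishes along the curve of population means, and one first-order expansion of that function gives the result.

*Key words:* sensitivity analysis; distortion risk measure; central limit theorem; empirical quantile

## 1. Introduction

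Optimizing a stochastic system by simulation usually calls for derivative estimates, and a central limit theorem (CLT) is what allows error bars to be attached to them. For the derivative of an expectation, the classical CLT often suffices. Risk measures require more work, because the estimators of their derivatives are nonlinear functions of the whole sample.

Let $Z$ be a non-negative random variable (rv) whose distribution function $F(\cdot;\theta)$ depends on a parameter $\theta$. A distortion function $w$, with $w(0)=0$ and $w(1)=1$, defines the *distortion risk measure*

$$\vartheta(\theta)=\int_0^\infty w(1-F(z;\theta))\,dz. \tag{1}$$

Value-at-risk and conditional value-at-risk have this form, and their sensitivities were studied by Hong (2009) and Hong and Liu (2009).

Glynn et al. (2021), henceforth GPFH, built two estimators of $\nabla\vartheta(\theta)$ from the generalized likelihood ratio (GLR) method of Peng et al. (2018, 2020). The first, for smooth $w$, integrates a function of a sample mean. The second, which allows jumps in $w$, also evaluates the sample mean at empirical quantiles. Theorems 1 and 2 of GPFH give CLTs for truncated versions of these estimators, assuming smoothness and the weak convergence of the sample mean processes. Theorem 2 carries the difficulty.

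We know of two earlier proofs of Theorem 2, both in GPFH. The first takes a Skorohod representation, controls the jumps of the empirical distribution function, and derives a uniform limit theorem for the empirical quantiles. It uses three Taylor expansions, one each for the distribution function, the mean function, and the outer function. The second is an outline based on the functional delta method. It needs the Hadamard differentiability of inversion and of composition (van der Vaart and Wellner 1996, Section 3.9), so much of its work lies in those results.

Peng et al. (2017) and Glynn et al. (2020) treat an estimated function at a single estimated point, which covers sums over a fixed partition but not the general integral. A closely related problem is the limit theory of P-P plots (Hsieh and Turnbull 1996, Beare and Kaji 2026). There it is known that the smoothness of the composite curve is what matters. The recent proof of Beare and Kaji (2026) again applies the delta method to inversion and then to composition. Jiang et al. (2025) and Cao et al. (2026) develop stochastic approximation algorithms for (1), with different estimators.

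Our proof reduces Theorem 2 to the one-line expansion that proves Theorem 1. The population means trace out a curve. We choose a smooth function $\psi$ that vanishes on this curve and whose value at the simulated data is exactly the error of the integrand. Sliding along the curve leaves $\psi$ unchanged, so we never need to know how fast the empirical quantile converges.

The tools are classical. Lemma 1 below is a form of the extended continuous mapping theorem, with its usual proof (see Billingsley 1968, Theorem 5.5, and van der Vaart 2000, Theorem 18.11). Bracketing a probability level between two values of the empirical distribution function is a standard step in quantile theory (see Vervaat 1972, Doss and Gill 1992, and van der Vaart 2000, Chapter 21). What we contribute is the reduction through $\psi$, which we have not seen used for this theorem.

Throughout, $J\psi$ is the Jacobian matrix of $\psi$, and $\Rightarrow$ is weak convergence. The space $D$ consists of the right-continuous vector-valued paths with left limits on a compact interval, with the $J_1$ topology. An estimator may be assigned any value on samples for which its defining integral makes no sense. Section 2 proves the two theorems, Section 3 applies them to (1), and Section 4 concludes.

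## 2. The General Theory

We quote two facts about weak convergence (Billingsley 1968, Theorem 2.1 and p. 112).

- In a metric space, $G_n\Rightarrow G$ if and only if $\limsup_n P(G_n\in B)\le P(G\in B)$ for every closed set $B$.
- A sequence in $D$ that converges to a continuous path converges uniformly.

From calculus, if $\psi$ is continuously differentiable on an open set containing a compact set $K$, then

$$\psi(x+\delta)-\psi(x)=(J\psi)(x)\,\delta+o(\|\delta\|)\quad\text{as }\delta\to0,\text{ uniformly in }x\in K. \tag{2}$$

Indeed, the remainder is $\int_0^1[(J\psi)(x+t\delta)-(J\psi)(x)]\,\delta\,dt$, and $J\psi$ is uniformly continuous near $K$.

The following lemma lets us argue deterministically. Given $D$-valued rv's $G_n$, a *convergent sample sequence* consists of indices $n_j\to\infty$ and sample points $s_j$ such that $G_{n_j}(s_j)$ converges uniformly to a continuous path $g$. We suppress $j$ and $s_j$, and write $G_n\to g$.

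**Lemma 1** *Let $G_n\Rightarrow G$ in $D$, where $G$ has continuous paths. Let $T_n$ be $\mathbb R^k$-valued rv's on the same probability space as the $G_n$, and let $L$ be a continuous map from continuous paths to $\mathbb R^k$. If $T_n\to L(g)$ along every convergent sample sequence $G_n\to g$, then $T_n\Rightarrow L(G)$.*

*Proof.* Fix a closed set $C\subset\mathbb R^k$, and let $B_N$ be the closure in $D$ of $\{G_n(s):n\ge N,\ T_n(s)\in C\}$. Then

$$\limsup_n P(T_n\in C)\le\limsup_n P(G_n\in B_N)\le P(G\in B_N).$$

The sets $B_N$ decrease. A continuous $g$ lying in all of them is the limit of a convergent sample sequence along which $T_n\in C$, so $L(g)\in C$. Letting $N\to\infty$ gives $\limsup_n P(T_n\in C)\le P(L(G)\in C)$. □

For the first estimator, let $\overline X_n$ be the average of $n$ independent and identically distributed (iid) copies of a $D$-valued rv $X$ on $[a,b]$. Put $x(z)=E[X(z)]$ and

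$$\beta_n=\int_{[a,b]}\varphi(\overline X_n(z))\,\nu(dz),$$

where $\varphi$ takes values in $\mathbb R^k$.

**Theorem 1** *Let $-\infty<a<b<\infty$, and let $\nu$ be a finite measure. Assume that $x$ is continuous, that $\varphi$ is continuously differentiable on an open set containing $x([a,b])$, and that*

$$G_n:=n^{1/2}(\overline X_n-x)\Rightarrow G\quad\text{in }D, \tag{3}$$

*where $G$ has continuous paths. Then*

$$n^{1/2}\Big(\beta_n-\int_{[a,b]}\varphi(x(z))\,\nu(dz)\Big)\Rightarrow\int_{[a,b]}(J\varphi)(x(z))\,G(z)\,\nu(dz). \tag{4}$$

*Proof.* Along a convergent sample sequence $G_n\to g$, we have $\overline X_n(z)=x(z)+n^{-1/2}(g(z)+o(1))$ uniformly in $z$. By (2),

$$n^{1/2}\big[\varphi(\overline X_n(z))-\varphi(x(z))\big]=(J\varphi)(x(z))\,g(z)+o(1)$$

uniformly in $z$. Integrate against $\nu$ and apply Lemma 1. □

This is the argument of GPFH, with Lemma 1 in place of the Skorohod representation. We now show that the same expansion handles the second estimator.

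Let $(Y_i,W_i)$ be iid copies of $(Y,W)$, where $Y$ is a scalar rv with distribution function $H$, and $W$ is a $D$-valued rv on $[c,d]$ with mean function $\omega(z)=E[W(z)]$. Let $H_n$ be the empirical distribution function of $Y_1,\dots,Y_n$, and let $\overline W_n$ be the average of $W_1,\dots,W_n$. Write $q(u)=\inf\{y:H(y)\ge u\}$ and $q_n(u)=\inf\{y:H_n(y)\ge u\}$. The estimator is

$$\gamma_n=\int_{[a,b]}\phi\big(\overline W_n(q_n(u))\big)\,\nu(du),$$

where $\phi$ takes values in $\mathbb R^k$. As in GPFH, nothing is lost by taking $[c,d]$ compact.

**Theorem 2** *Let $0<a<b<1$ and $c<q(a)\le q(b)<d$, and let $\nu$ be a finite measure. Assume that $\omega$ is continuously differentiable, that $\phi$ is continuously differentiable on an open set containing $\omega([c,d])$, and that $H$ has a continuous positive density $h$ near $[q(a),q(b)]$. Assume also that*

$$G_n=(G_{n1},G_{n2}):=n^{1/2}\big(\overline W_n-\omega,\ H_n-H\big)\Rightarrow G=(G_1,G_2) \tag{5}$$

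*in $D$ on $[c,d]$, where $G$ has continuous paths. Then*

$$
\begin{aligned}
&n^{1/2}\Big(\gamma_n-\int_{[a,b]}\phi(\omega(q(u)))\,\nu(du)\Big)\\
&\qquad\Rightarrow\int_{[a,b]}(J\phi)(\omega(q(u)))\Big[G_1(q(u))-\omega'(q(u))\frac{G_2(q(u))}{h(q(u))}\Big]\nu(du).
\end{aligned}\tag{6}
$$

*Proof.* Choose $I=[c',d']\subset(c,d)$ with $[q(a),q(b)]$ in its interior and with $h$ continuous and positive near $I$. Then $H(c')<a<b<H(d')$, and $q$ is a continuously differentiable inverse of $H$ near $H(I)$. Put $x(z)=(\omega(z),H(z))$ and

$$\psi(v,y)=\phi(v)-\phi(\omega(q(y))). \tag{7}$$

This function is continuously differentiable near the compact curve $x(I)$, and it vanishes on that curve.

Take a convergent sample sequence $G_n\to g=(g_1,g_2)$. For large $n$ we have $H_n(c')<a<b<H_n(d')$, so $z:=q_n(u)$ lies in $(c',d']$ for every $u\in[a,b]$. All $o(1)$ terms below are uniform in $u$. Subtracting $H(z)$ from $H_n(z-)\le u\le H_n(z)$ gives

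$$G_{n2}(z-)\le n^{1/2}(u-H(z))\le G_{n2}(z). \tag{8}$$

Both outer terms are $g_2(z)+o(1)$, because $G_{n2}\to g_2$ uniformly and $g_2$ is continuous. Hence

$$(\overline W_n(z),u)=x(z)+n^{-1/2}(g(z)+o(1)). \tag{9}$$

Since $\psi(x(z))=0$, (2) yields

$$n^{1/2}\big[\phi(\overline W_n(z))-\phi(\omega(q(u)))\big]=n^{1/2}\psi(\overline W_n(z),u)=(J\psi)(x(z))\,g(z)+o(1). \tag{10}$$

The last coordinate of (9) shows that $H(z)=u+o(1)$, so $z=q(u)+o(1)$. By uniform continuity on $I$, we may replace $z$ by $q(u)$ on the right side of (10). Differentiating (7) gives

$$(J\psi)(x(z))\,g(z)=(J\phi)(\omega(z))\big[g_1(z)-\omega'(z)g_2(z)/h(z)\big].$$

Integrate (10) against $\nu$ and apply Lemma 1. □

The proofs are now complete. The four remarks below are not needed for them.

*Scope.* GPFH also assume that $G$ is Gaussian, and that $\varphi$ and $\phi$ are continuously differentiable on a compact set containing a tube around the mean curve. Their theorems are therefore contained in the statements above. Our proofs use neither Gaussianity nor, beyond (3) and (5), independence. They also apply unchanged to finite signed measures $\nu$.

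*The density condition.* GPFH place this condition "on $[a,b]$". Since $a$ and $b$ are probability levels, it must refer to the corresponding quantiles, and we have imposed it on a neighborhood of $[q(a),q(b)]$. The narrower reading is also covered. Suppose only that $H$ has a two-sided derivative $h$ at each point of $[q(a),q(b)]$, and that $h$ is continuous and positive on this interval. Let $\tilde H$ agree with $H$ there and follow the tangent lines outside. Given $G_n\to g$, choose $M$ with $M\min h>\sup|g_2|$, and put

$$c_n=q(a)-Mn^{-1/2},\qquad d_n=q(b)+Mn^{-1/2}.$$

On $[c_n,d_n]$ we have $H-\tilde H=o(n^{-1/2})$ uniformly, so $n^{1/2}(H_n-\tilde H)=g_2+o(1)$. It follows that $H_n(c_n)<a<b<H_n(d_n)$ for large $n$, so $q_n(u)\in(c_n,d_n]$. Steps (7)–(10) then hold with $\tilde H$ and its inverse in place of $H$ and $q$.

*No quantile CLT is hidden in the proof.* The density and $\omega'$ serve only to ensure that $H$ is continuous and strictly increasing near $I$, and that $m=\omega\circ q$ is continuously differentiable near $H(I)$. Under these weaker conditions, the same proof gives (6) with $m'(u)$ in place of $\omega'(q(u))/h(q(u))$. For example, let $Y$ have density $|y|$ on $[-1,1]$, and let $W(z)=Y\mathbf 1\{Y\le z\}$. Then $m'=q$ is continuous, so the proof applies with $a<1/2<b$. Yet the sample median converges only at rate $n^{-1/4}$, so the quantile limit theorem used by the earlier proofs is false in this example.

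*Asymptotic linearity.* Write (4) or (6) as $T_n\Rightarrow L(G)$, and extend the linear map $L$ to $D$ by the same formula. Along a convergent sample sequence, $T_n-L(G_n)\to0$. Lemma 1 then gives $T_n-L(G_n)\to0$ in probability. This is the expansion on which GPFH base their batch means confidence regions.

## 3. Application to Gradient Estimation for Distortion Risk Measures

Fix $\theta$, and write $f$ and $q$ for the density and quantile function of $Z$. In its basic form, the GLR method supplies a random vector $A$ and a scalar rv $B$ with

$$E[\mathbf 1\{Z\le z\}A]=\nabla_\theta F(z;\theta)^T,\qquad E[\mathbf 1\{Z\le z\}B]=f(z). \tag{11}$$

Section 3 of GPFH gives conditions for (11), and discusses how to verify (3) and (5) when $A$ and $B$ have finite second moments.

For smooth distortions, take $X(z)=\mathbf 1\{Z\le z\}(1,A)$ and $\varphi(v_0,v)=-w'(1-v_0)v$, and let $\nu$ be Lebesgue measure on $[0,b]$. Then $\beta_n$ is the first truncated estimator of GPFH. Theorem 1 applies when $w$ is twice continuously differentiable near $[0,1]$, the mean of $X$ is continuous, and (3) holds.

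For a non-decreasing, left-continuous $w$, let $\nu$ have distribution function $u\mapsto1-w(1-u)$. Then $\vartheta(\theta)=\int q(u)\,\nu(du)$; see Dhaene et al. (2012). Take

$$Y=Z,\qquad W(z)=\mathbf 1\{Z\le z\}(B,A),\qquad\phi(v_0,v)=-v/v_0.$$

Then $\gamma_n$ is the second truncated estimator, and $\eta(u):=\phi(\omega(q(u)))=-\nabla_\theta F(q(u);\theta)^T/f(q(u))$ is the quantile sensitivity.

**Proposition 1** *Let $0<a<b<1$ and $c<q(a)\le q(b)<d$. Suppose that $f>0$ on $[c,d]$, that (11) holds there with continuously differentiable right sides, that $A$ and $B$ have finite second moments, and that (5) holds with a continuous path limit. Then*

$$n^{1/2}\Big(\gamma_n-\int_{[a,b]}\eta(u)\,\nu(du)\Big)\Rightarrow N(0,\operatorname{Cov}(\xi)),$$

*where*

$$\xi=\int_{[a,b]}\mathbf 1\{Z\le q(u)\}\Big[\frac{A+B\eta(u)}{f(q(u))}+\eta'(u)\Big]\nu(du).$$

*Proof.* Theorem 2 applies, with $\psi(v_0,v,y)=-v/v_0-\eta(y)$. At the point $x(q(u))$, the derivative of $\psi$ sends $(g_B,g_A,g_2)$ to

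$$-\frac{g_A+g_B\,\eta(u)}{f(q(u))}-\eta'(u)g_2.$$

The linear map $L$ on the right side of (6) therefore sends the path $z\mapsto\mathbf 1\{Z\le z\}(B,A,1)$ to $-\xi$. By the multivariate CLT, $G$ is a centered Gaussian process with the same covariance function as this path. Thus $L(G)$ is centered Gaussian, being a limit of Riemann-Stieltjes sums. Its covariance matrix is $\operatorname{Cov}(\xi)$ by Fubini's theorem. □

The centering constant is the full gradient when $\nu$ is carried by $[a,b]$ and differentiation under the integral is valid. Value-at-risk, for which $\nu$ is a point mass, is the simplest such case.

## 4. Conclusion

Under the hypotheses of GPFH, the CLT for the quantile-based estimator follows from one auxiliary function (7), one inequality (8), and one expansion (10). The Skorohod representation, the quantile process, and Hadamard differentiability are not needed. Like GPFH, we assume the functional limit (3) or (5) and truncate the integral. Removing the truncation would require control of the remainder in (2) along a non-compact curve, and we have not addressed that question.

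## References

Beare, Brendan K., Tetsuya Kaji. 2026. Convergence in distribution of the P-P process in $L^1[0,1]$. arXiv:2601.18390.

Billingsley, Patrick. 1968. *Convergence of Probability Measures*. John Wiley & Sons.

Cao, Hao, Jian-Qiang Hu, Jiaqiao Hu. 2026. Estimation, sensitivity analysis, and optimization of distortion risk measures via simulation. arXiv:2610.13751.

Dhaene, Jan, Alexander Kukush, Daniël Linders, Qihe Tang. 2012. Remarks on quantiles and distortion risk measures. *European Actuarial Journal* **2** 319–328.

Doss, Hani, Richard D. Gill. 1992. An elementary approach to weak convergence for quantile processes, with applications to censored survival data. *Journal of the American Statistical Association* **87** 869–877.

Glynn, Peter W., Lin Fan, Michael C. Fu, Jian-Qiang Hu, Yijie Peng. 2020. Central limit theorems for estimated functions at estimated points. *Operations Research* **68** 1557–1563.

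Glynn, Peter W., Yijie Peng, Michael C. Fu, Jian-Qiang Hu. 2021. Computing sensitivities for distortion risk measures. *INFORMS Journal on Computing* **33** 1520–1532. Our references are to the submitted manuscript.

Hong, L. Jeff. 2009. Estimating quantile sensitivities. *Operations Research* **57** 118–130.

Hong, L. Jeff, Guangwu Liu. 2009. Simulating sensitivities of conditional value at risk. *Management Science* **55** 281–293.

Hsieh, Fushing, Bruce W. Turnbull. 1996. Nonparametric and semiparametric estimation of the receiver operating characteristic curve. *Annals of Statistics* **24** 25–40.

Jiang, Jinyang, Bernd Heidergott, Jiaqiao Hu, Yijie Peng. 2025. Stochastic approximation methods for distortion risk measure optimization. arXiv:2510.04563.

Peng, Yijie, Michael C. Fu, Peter W. Glynn, Jian-Qiang Hu. 2017. On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation. *Proceedings of the 2017 Winter Simulation Conference* 2336–2347.

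Peng, Yijie, Michael C. Fu, Bernd Heidergott, Henry Lam. 2020. Maximum likelihood estimation by Monte Carlo simulation: Toward data-driven stochastic modeling. *Operations Research* **68** 1896–1912.

Peng, Yijie, Michael C. Fu, Jian-Qiang Hu, Bernd Heidergott. 2018. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research* **66** 487–499.

van der Vaart, Aad W. 2000. *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, Aad W., Jon A. Wellner. 1996. *Weak Convergence and Empirical Processes: With Applications to Statistics*. Springer.

Vervaat, Wim. 1972. Functional central limit theorems for processes with positive drift and their inverses. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **23** 245–253.
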